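\documentclass{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Multi-corner bounds on the Jaeger integral and exact simulation of generalised inverse Gaussian increments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The L\'evy density of the generalised inverse Gaussian (GIG) process is given by a Jaeger integral, whose integrand contains the Hankel function $H_\nu$. Godsill and K{\i}ndap enclosed $z|H_\nu(z)|^2$ between power laws with one corner each, and obtained a simulation method based on truncated series. The ratio of their bounds grows exponentially with $\nu$. We prove that on logarithmic axes $z|H_\nu(z)|^2$ is convex for $\nu>1/2$ and concave for $0<\nu<1/2$, so that any number of corners may be used. For $\nu>0$ and $0<\eps\le1$, a number of corners of order $(\sqrt\nu+\log^+(1/\nu))\eps^{-1/2}$ encloses both this function and the Jaeger integral within a factor $e^\eps$ on the whole half-line. When $|\nu-1/2|\ge1/4$, no piecewise power approximation of $z|H_\nu(z)|^2$ achieves a smaller order. For $\nu\ge1/2$ we also give a closed-form lower bound on the L\'evy density which omits a total mass of less than $\frac12\log2$. Together with a separate construction for $0\le\nu<1/2$, this yields exact samples of the process at any time $t$, for all admissible parameters. The expected number of standard random variates and pointwise special function evaluations is $O(1+t)$, with an absolute constant.

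\textbf{Keywords:} L\'evy process, generalised inverse Gaussian process, Jaeger integral, Hankel function, exact simulation, rejection sampling, thinning
\end{abstract}

\section{Introduction}

Brownian motion run on a random clock is a standard model for heavy-tailed data in finance and signal processing. A generalised inverse Gaussian (GIG) clock produces the generalised hyperbolic processes, among them the Student-t L\'evy process \cite{EH}. The distribution $\mathrm{GIG}(\lambda,\delta,\gamma)$ has density proportional to
\[
x^{\lambda-1}e^{-(\delta^2/x+\gamma^2x)/2},\qquad x>0,
\]
where $\delta,\gamma\ge0$, with $\delta>0$ if $\lambda\le0$ and $\gamma>0$ if $\lambda\ge0$. It is infinitely divisible \cite{BH}, and the GIG process $W$ is the L\'evy process with this law at time $1$. At other times the law is in general outside the GIG family. The L\'evy density is a Jaeger integral, a type of integral which also occurs in diffusion problems \cite{Freitas}.

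Godsill and K{\i}ndap \cite{GK} simulate the jumps of $W$ by thinning a shot noise series \cite{Rosinski}, for $\lambda\ne0$. Their method rests on their Theorem 2, which bounds $z|H_\nu(z)|^2$ from both sides by power laws with a single corner, using monotonicity results of Watson \cite{Watson} and Freitas \cite{Freitas}. The sequel \cite{KG} adds squeezing and adaptive truncation to bounds of the same form, and Gaussian approximation of the truncation error is analysed in \cite{TKG}. Explicit enclosures of the phase of $H_\nu$ are given in \cite{FLPS}. There are also general exact samplers for classes of infinitely divisible laws \cite{Chi,Grabchak} and for laws specified by a characteristic function \cite{Devroye86}. We know of no published exact sampler for GIG increments whose cost is bounded uniformly in $(\lambda,\delta,\gamma)$.

This paper strengthens the theorem of \cite{GK} and both of its applications. Write $\nu=|\lambda|$.
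\begin{itemize}
\item For $\nu>0$ the one-corner bounds are extended to bounds with any set of corners (Theorem \ref{convex}). These reach any prescribed relative accuracy uniformly in $z$. We bound the number of corners needed, and show that its order in both $\nu$ and the accuracy is optimal when $|\nu-1/2|\ge1/4$ (Theorem \ref{count}). The Jaeger integral is enclosed with the same accuracy (Corollary \ref{jaeger}).
\item For $\nu\ge1/2$ the L\'evy density is bounded in closed form with an error of total mass below $\frac12\log2$ (Theorem \ref{phase} and Corollary \ref{closed}). For $\nu\neq1/2$, the bounds of \cite{GK} with a fixed corner have an error of infinite mass.
\item For all admissible parameters, including $\lambda=0$, we sample $W(t)$ without truncation. The expected number of standard variates and special function evaluations is at most an absolute constant times $1+t$ (Theorems \ref{large} and \ref{small}, Corollary \ref{paths}).
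\end{itemize}

Section 2 collects the known facts that are needed. Section 3 proves the bounds, Section 4 gives the algorithms for the two ranges of $\lambda$ with their acceptance rates, and Section 5 discusses the scope of the results.

\section{L\'evy densities and Hankel functions}

If $\delta=0$ then $W$ is a gamma process, so we assume $\delta>0$. Let $H_\nu=J_\nu+iY_\nu$, and put
\[
\nu=|\lambda|,\qquad \mu=\nu-\tfrac12,\qquad b=\delta^2\gamma^2,\qquad m(z)=\tfrac\pi2\,z|H_\nu(z)|^2 .
\]
The process has no drift, and its L\'evy density is $Q_{GIG}(x)+\max(0,\lambda)e^{-x\gamma^2/2}/x$, where \cite{EH,GK}
\begin{equation}\label{Q}
Q_{GIG}(x)=\frac{e^{-x\gamma^2/2}}{\pi x}\,\mathcal J_\nu\Big(\frac{x}{2\delta^2}\Big),\qquad
\mathcal J_\nu(s)=\int_0^\infty\frac{e^{-sz^2}}{m(z)}\,dz .
\end{equation}
Up to a factor $\pi/2$, $\mathcal J_\nu$ is the Jaeger integral. Nicholson's formula \cite[\S13.73]{Watson} reads
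\begin{equation}\label{nich}
|H_\nu(z)|^2=\frac8{\pi^2}\int_0^\infty K_0(2z\sinh r)\cosh(2\nu r)\,dr .
\end{equation}
It shows that $|H_\nu(z)|$ is even in the order and increases with its absolute value. The substitution $T=z\sinh r$ gives
\begin{equation}\label{mix}
m(z)=\frac4\pi\int_0^\infty K_0(2T)\,\varphi(T/z)\,dT,\qquad \varphi(\sinh r)=\frac{\cosh 2\nu r}{\cosh r}.
\end{equation}

\begin{property}\label{known}
The following hold for $\nu\ge0$ and $z>0$.
\begin{enumerate}
\item[(a)] The function $m$ is non-increasing for $\nu\ge1/2$, non-decreasing for $\nu\le1/2$, and $m(\infty)=1$ \cite[\S13.74]{Watson}. The function $z^{2\mu}m(z)$ is monotone in the opposite direction \cite{Freitas}. For $\nu>0$ it tends to $2^{2\mu}\Gamma(\nu)^2/\pi$ as $z\to0$.
\item[(b)] If $z>\nu\ge1/2$ then $1/m(z)\ge\sqrt{1-\nu^2/z^2}$ \cite[\S13.74]{Watson}.
\item[(c)] The phase $\Theta_\nu(z)=\int_0^zdv/m(v)$ satisfies $iH_\nu=|H_\nu|e^{i\Theta_\nu}$, and $\Theta_\nu(z)=z-\pi\mu/2+o(1)$ as $z\to\infty$ \cite[\S10.18]{DLMF}.
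\item[(d)] If $\Theta_\nu(c(\nu))$ is constant in $\nu$, then $c'=2c\int_0^\infty K_0(2c\sinh r)e^{-2\nu r}dr$ \cite[\S15.6]{Watson}.
\item[(e)] For $p>0$ the function $\Phi(p)=\sqrt{2/\pi}\,p^{\nu/2}K_\nu(\sqrt p)$ satisfies \cite{Grosswald,Ismail}
\[
-\frac{\Phi'(p)}{\Phi(p)}=\frac{K_{\nu-1}(\sqrt p)}{2\sqrt p\,K_\nu(\sqrt p)}=\frac1\pi\int_0^\infty\frac{d\Theta_\nu(z)}{z^2+p}.
\]
\end{enumerate}
\end{property}

Let $X$ be the driftless subordinator with L\'evy density $Q_{GIG}$. By (\ref{Q}), Frullani's integral and Property \ref{known}(e),
\begin{equation}\label{LT}
E\,e^{-pX(t)/(2\delta^2)}=\big(\Phi(b+p)/\Phi(b)\big)^t .
\end{equation}
If $\lambda\le0$ then $W(t)$ has the law of $X(t)$. If $\lambda>0$ one adds an independent gamma variable of shape $t\lambda$ and rate $\gamma^2/2$.

Two elementary estimates will be used for small orders. Define
\[
P(z)=\sqrt{\pi/2}\,z^\nu|H_\nu(z)|=z^\mu\sqrt{m(z)},\qquad L(z)=1+\int_z^1v^{2\nu-1}dv .
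\]

\begin{lemma}\label{lem}
Let $0\le\nu\le1/2$. Then $m(z)\ge1-1/(8z^2)$ for all $z>0$, and $P(z)\ge\frac25L(z)$ for $0<z\le1$.
\end{lemma}
\begin{proof}
The probability density $\frac4\pi K_0(2T)$ has second moment $1/4$, and $\varphi(\xi)\ge(1+\xi^2)^{-1/2}\ge1-\xi^2/2$. The first claim follows from (\ref{mix}). As $P$ is non-increasing, $P(z)\ge\sqrt{7/8}$ for $z\le1$.

Put $l=\log(1/z)$. Since $K_0(\xi)\ge\log(1/\xi)$ and $2\sinh r\le e^r$, (\ref{nich}) gives
\[
|H_\nu(z)|^2\ge\frac8{\pi^2}\int_0^l(l-r)\cosh(2\nu r)\,dr=\Big(\frac{2\sinh\nu l}{\pi\nu}\Big)^2,
\]
read as a limit when $\nu=0$. Because $z^\nu\sinh(\nu l)/\nu=L(z)-1$, this says $P\ge\sqrt{2/\pi}\,(L-1)$. Hence $L\le(\sqrt{8/7}+\sqrt{\pi/2})P\le\frac52P$.
\end{proof}

\section{Bounds on the Hankel modulus and the Jaeger integral}

\subsection{Bounds with any number of corners}

At $\nu=1/2$ we have $m\equiv1$, so in this subsection $\nu>0$ and $\nu\ne1/2$. Define $z_1$ by $z_1^{2\mu}=2^{2\mu}\Gamma(\nu)^2/\pi$. Theorem 2 of \cite{GK} states that, for any $z_0>0$, the function $z|H_\nu(z)|^2$ lies between
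\[
A(z)=\frac2\pi\Big(\frac{z_1}{\min(z,z_1)}\Big)^{2\mu}\quad\text{and}\quad
B(z)=z_0|H_\nu(z_0)|^2\Big(\frac{z_0}{\min(z,z_0)}\Big)^{2\mu}.
\]
Write $y=\log z$ and $f(y)=\log m(e^y)$. By Property \ref{known}(a), $f$ has the asymptotes $2\mu(\log z_1-y)$ at $-\infty$ and $0$ at $+\infty$, and $-f'$ lies between $0$ and $2\mu$. The recurrence $zH_\nu'=zH_{\nu-1}-\nu H_\nu$ gives
\begin{equation}\label{slope}
f'(y)=-2\mu+2\,\mathrm{Re}\frac{zH_{\nu-1}(z)}{H_\nu(z)} .
\end{equation}

Let $Z\subset(0,\infty)$ be a finite non-empty set of corner points. We define two piecewise power functions of $z$ by describing their logarithms as functions of $y$.
\begin{itemize}
\item $\log(\frac\pi2A_Z)$ is the maximum (if $\nu>1/2$) or minimum (if $\nu<1/2$) of the two asymptotes of $f$ and its tangents at the points of $\log Z$.
\item $\log(\frac\pi2B_Z)$ interpolates $f$ linearly at the points of $\log Z$. It continues with slope $-2\mu$ to the left of the first point and slope $0$ to the right of the last.
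\end{itemize}

\begin{theorem}\label{convex}
The function $f$ is strictly convex for $\nu>1/2$ and strictly concave for $0<\nu<1/2$. If $z_0\in Z$ and $\nu>1/2$, then for all $z>0$
\begin{equation}\label{chain}
A(z)\le A_Z(z)\le z|H_\nu(z)|^2\le B_Z(z)\le B(z).
\end{equation}
For $0<\nu<1/2$ all four inequalities are reversed.
\end{theorem}
\begin{proof}
We use a sign-change argument of the kind developed in \cite{Karlin}. Put $k=2\nu$ and $\eta(\xi)=\xi\varphi'(\xi)/\varphi(\xi)$. With $\xi=\sinh r$, $u=\tanh r$ and $v=k\tanh kr$ we have $\eta=uv-u^2$. Thus $\eta(0)=0$ and $\eta(\infty)=k-1$.

Fix $a$ strictly between $0$ and $k-1$. At any point where $\eta=a$ we have $uv=a+u^2$, and so
\begin{align*}
u\,\frac{d\eta}{dr}&=(1-u^2)(a-u^2)+u^2(k^2-v^2)\\
&=(1-u^2)\,a(1-a)+u^2\big(k^2-(1+a)^2\big).
\end{align*}
If $k>1$ this is positive, by the first line when $a>1$ and by the second when $a\le1$. If $k<1$ it is negative by the second line. Every crossing of the level $a$ therefore has the same direction, so there is exactly one, say at $\xi_0$.

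Differentiating (\ref{mix}) gives
\[
I(z):=\int_0^\infty K_0(2z\xi)\varphi(\xi)\big(a-\eta(\xi)\big)d\xi=\frac{\pi m(z)}{4z}\big(a+f'(\log z)\big).
\]
Property \ref{known}(e) at order $0$ shows that $wK_1(w)/K_0(w)$ is strictly increasing. Hence, for $\tilde z>z$, the ratio $q(\xi)=K_0(2\tilde z\xi)/K_0(2z\xi)$ is strictly decreasing. It follows that
\[
I(\tilde z)-q(\xi_0)I(z)=\int_0^\infty\big(q(\xi)-q(\xi_0)\big)K_0(2z\xi)\varphi(\xi)\big(a-\eta(\xi)\big)d\xi
\]
is positive for $k>1$ and negative for $k<1$.

The function $f'$ is analytic and not constant. So for all $z$ outside a discrete set, $a=-f'(\log z)$ lies strictly between $0$ and $k-1$. With this choice $I(z)=0$, and $f'(\log\tilde z)-f'(\log z)$ has the sign of $k-1$ for every $\tilde z>z$. By continuity $f'$ is monotone, and by analyticity it is strictly monotone.

A convex function lies above its tangents and asymptotes and below its chords. The comparison on the two unbounded pieces of $B_Z$, and the comparison of $B_Z$ with $B$, hold because the slopes of $f$ and $\log B_Z$ lie between $-2\mu$ and $0$. This proves (\ref{chain}). The concave case is symmetric.
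\end{proof}

\begin{remark}
At half-integer orders the convexity is elementary, since $m$ is then a polynomial in $z^{-2}$ with positive coefficients. Envelopes made of tangents and chords are familiar from adaptive rejection sampling \cite{GW}, and their quadratic rate of convergence on a bounded interval is classical \cite{Rote}. The next theorem concerns the whole half-line and the dependence on $\nu$.
\end{remark}

Below, $c$ and $C$ denote positive absolute constants which may change from line to line.

\begin{theorem}\label{count}
Let $\nu>0$, $\nu\ne1/2$, $0<\eps\le1$, and put $N=\big(\sqrt\nu+\log^+(1/\nu)\big)\eps^{-1/2}$.
\begin{enumerate}
\item[(i)] There is a set $Z$ of at most $CN$ points such that $e^{-\eps}\le B_Z(z)/A_Z(z)\le e^\eps$ for all $z>0$.
\item[(ii)] Let $|\nu-1/2|\ge1/4$. Suppose a function is a constant multiple of a power of $z$ on each of $n$ intervals partitioning $(0,\infty)$, and is everywhere within a factor $e^\eps$ of $z|H_\nu(z)|^2$. Then $n\ge cN$.
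\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $y_*=\log(4\nu)$ if $\nu>1/2$, and $y_*=0$ otherwise. We treat the two sides of $y_*$ separately. On either side let $F(v)$ be the vertical distance from $f$ to the asymptote on that side, as a function of $v=|y-y_*|$. By Theorem \ref{convex}, $F$ is convex and decreases to $0$.

On the right, Property \ref{known}(a,b) and Lemma \ref{lem} give $|f(y)|\le Ce^{-2(y-y_*)}$ for $y\ge y_*-1$. Hence $|F'(v)|=|f'(y)|\le|f(y-1)|\le Ce^{-2v}$.

On the left, (\ref{slope}) gives $|F'|\le2z|H_{\nu-1}|/|H_\nu|$. If $\nu>1/2$ this is at most $2z=8\nu e^{-v}$. If $\nu<1/2$ then $z\le1$, and Property \ref{known}(a) at order $1-\nu$ gives $z|H_{\nu-1}(z)|\le z^\nu|H_1(1)|$. Also, by Lemma \ref{lem} at order $0$,
\begin{equation}\label{log}
|H_\nu(z)|\ge|H_0(z)|\ge c(1+|y|),\qquad y\le0 .
\end{equation}
So in every case one of the bounds
\begin{equation}\label{tails}
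|F'(v)|\le C(1+\nu)e^{-v},\qquad\qquad |F'(v)|\le Ce^{-\nu v}/(1+v)
\end{equation}
holds, and the second is needed only for $\nu<1/2$.

Consider an interval of length $l$ over which the slope changes by $d$. The chord differs from the envelope of the two end tangents by at most $ld/4$. Divide the interval into $j$ parts at equal increments of $v/l+F'(v)/d$. Each part has $l'/l+d'/d=2/j$, and hence $l'd'\le ld/j^2$. Thus $\lceil\sqrt{ld/\eps}\,\rceil$ parts give accuracy $\eps$. Beyond the last corner $V$ we have $|\log(B_Z/A_Z)|\le F(V)$.

Under the first bound in (\ref{tails}), apply this to the intervals $[i,i+1]$. After $O(\log(2(1+\nu)/\eps))$ of them we have $F(V)\le\eps$. Since $\sum_ie^{-i/2}$ converges, the number of corners is $O(\sqrt{(1+\nu)/\eps})$.

Under the second bound use the intervals $[2^i-1,2^{i+1}-1]$, for which $ld\le Ce^{-\nu2^i}$. Here $F(V)\le Ce^{-\nu V}/\nu$, so $O(\log(1/(\nu\eps)))$ intervals suffice. Since $\sum_ie^{-\nu2^{i-1}}=O(\log(1/\nu))$, the number of corners is $O(\eps^{-1/2}\log(1/\nu))$. This proves (i).

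(ii) On each of the $n$ intervals $f$ is within $\eps$ of an affine function, so it is within $2\eps$ of each of its chords there. If $|f''|\ge K$ on an interval of length $l$, each piece can cover at most a length $4\sqrt{\eps/K}$ of it. Therefore
\begin{equation}\label{curv}
n\ge\tfrac14\,l\sqrt{K/\eps}.
\end{equation}
Write $zH_\nu'(z)/H_\nu(z)=-\sigma+i\alpha$, so that $\sigma=(1-f')/2$ and $\alpha=z/m=2/(\pi|H_\nu|^2)$. Note that $\sigma$ lies between $\nu$ and $1/2$. With derivatives taken in $y$, Bessel's equation becomes
\begin{equation}\label{ric}
\sigma'=\sigma^2-\nu^2+z^2-\alpha^2,\qquad\alpha'=2\sigma\alpha .
\end{equation}

\emph{Large orders.} Let $\nu\ge1$ and $u=-\sigma'=f''/2\ge0$. By (\ref{ric}), $u'=2\sigma u-2z^2+4\sigma\alpha^2$. For $z\le z_1/2$ the bound $A$ gives $4\sigma\alpha^2\le4\nu\,4^{1-2\nu}z^2\le z^2$, and so $u'\le2\nu u-z^2$. Integrate this over $[y,y+1]$ and use $u(y+1)\ge0$. The result is
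\[
u(y)\ge z^2(1-e^{-2\nu})/(2\nu),\qquad z\le z_1/(2e).
\]
By Stirling's formula $z_1\ge c\nu$. So $f''\ge c\nu$ on a unit interval to the left of $\log z_1$, and (\ref{curv}) gives the claim.

\emph{Small orders.} For $\nu<1/2$ we have $\alpha\ge z$, so $\sigma'\le\sigma^2$, that is, $(1/\sigma)'\ge-1$. The right-hand estimate in (i) gives $\sigma\ge1/4$ at some absolute value of $y$. Hence $\sigma\ge1/(C+|y|)$ for $y<0$. Also $\alpha\le C/y^2$ by (\ref{log}). Now (\ref{ric}) yields, for an absolute constant $C_0$,
\[
f''=-2\sigma'\le-1/y^2\qquad\text{when }C_0\le-y\le1/(2\nu).
\]
So $f-\log|y|$ is concave on this range. Suppose a piece covers the part of the range where $v\le|y|\le ve^h$. At $|y|=ve^{h/2}$ the function $\log|y|$ exceeds its chord by $\frac h2\tanh\frac h4$, and $f$ exceeds its chord by at least as much. Thus $h\le C\sqrt\eps$. Summing over the pieces gives $n\ge c\eps^{-1/2}\log(1/(2C_0\nu))$, which is the claim for $\nu$ below an absolute constant $\nu_0<1/4$.

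\emph{Remaining orders.} These form the compact set $[\nu_0,1/4]\cup[3/4,1]$. On it $f''$ is jointly continuous in $(\nu,y)$ and never identically zero in $y$. By compactness, (\ref{curv}) holds with absolute $l$ and $K$.
\end{proof}

\begin{remark}
For $\nu\ge1$, $\log A$ is affine on the unit interval where $f''\ge c\nu$. The one-corner bounds therefore have $\sup_zB(z)/A(z)\ge e^{c\nu}$, however $z_0$ is chosen.
\end{remark}

\begin{corollary}\label{jaeger}
Let $\nu>0$, $\nu\neq1/2$. For $S=A_Z$ or $S=B_Z$, write $S(z)=c_jz^{1-2a_j}$ on the pieces $(\zeta_j,\zeta_{j+1})$, and set
\[
\mathcal J^S(s)=\sum_j\frac{\Gamma(a_j,s\zeta_j^2)-\Gamma(a_j,s\zeta_{j+1}^2)}{\pi c_j\,s^{a_j}},
\]
where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function. Then $\mathcal J_\nu(s)$ lies between $\mathcal J^{A_Z}(s)$ and $\mathcal J^{B_Z}(s)$. For the set $Z$ of Theorem \ref{count}(i), these bounds are within a factor $e^\eps$ of each other for all $s>0$.
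\end{corollary}
\begin{proof}
Each $a_j$ lies between $\nu$ and $1/2$, and $\mathcal J^S(s)=\frac2\pi\int_0^\infty e^{-sz^2}dz/S(z)$. Now integrate the inequalities of Theorems \ref{convex} and \ref{count}(i).
\end{proof}

\subsection{A closed-form bound with an error of finite mass}

Suppose $1/m$ is replaced in (\ref{Q}) by a pointwise bound which does not depend on $x$ and differs from $1/m$ on a set of positive measure. Then $Q_{GIG}$ changes by at least a multiple of $1/x$ near $x=0$, so the error involves infinitely many jumps. To obtain a finite error we bound the primitive $\Theta_\nu$ of $1/m$. For $a\ge0$ let
\[
G_a(z)=\begin{cases}\sqrt{z^2-a^2}-a\arccos(a/z),&z>a,\\0,&0<z\le a.\end{cases}
\]
This function is $C^1$ in $(a,z)$, with $\partial_zG_a=\sqrt{(1-a^2/z^2)_+}$ and $\partial_aG_a=-\arccos\min(1,a/z)$. As $z\to\infty$, $G_a(z)=z-\pi a/2+o(1)$.

\begin{theorem}\label{phase}
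For $\nu\ge1/2$ and $z>0$, the difference $\Delta(z)=\Theta_\nu(z)-G_{\nu-1/2}(z)$ satisfies
\begin{equation}\label{Delta}
0\le\Delta(z)\le\frac\pi4\min\Big(\frac z\nu,\frac\nu z\Big).
\end{equation}
\end{theorem}
\begin{proof}
Fix $h>0$ and define $z(\nu)$ by $\Theta_\nu(z(\nu))=h$. Then $z(1/2)=h$. We estimate Watson's formula by means of $\sinh r\ge r$, a device familiar from work on Bessel zeros such as \cite{EL}. Wherever $z(\nu)>\mu$, Property \ref{known}(d) gives
\[
z'\le2z\int_0^\infty K_0(2zr)e^{-2\mu r}dr=\frac{\arccos(\mu/z)}{\sqrt{1-\mu^2/z^2}} .
\]
Hence $\frac d{d\nu}G_\mu(z(\nu))\le0$ at such points, and at all other points this derivative is zero. So $G_\mu(z(\nu))\le G_0(h)=h$. As $h$ is arbitrary, $\Delta\ge0$.

By Property \ref{known}(b,c), $\Theta_\nu-G_\nu$ increases to $\pi/4$. This gives the known bound $\Theta_\nu\le G_\nu+\pi/4$ (see \cite{FLPS}). Therefore
\[
\Delta(z)\le\frac\pi4+G_\nu(z)-G_\mu(z)=\int_\mu^\nu\arcsin\min(1,a/z)\,da\le\frac{\pi\nu}{4z}.
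\]
Finally $\Theta_\nu$ is convex by Property \ref{known}(a), with $\Theta_\nu(0)=0$ and $\Theta_\nu(\nu)\le\pi/4$. So $\Delta\le\Theta_\nu\le\pi z/(4\nu)$ for $z\le\nu$.
\end{proof}

For $\nu\ge1/2$ define
\[
\mathcal J^*(s)=\frac{\sqrt\pi\,e^{-\mu^2s}}{2\sqrt s}-\frac{\pi\mu}2\,\mathrm{erfc}(\mu\sqrt s),\qquad
\Omega(p)=e^{-R}(\mu+R)^\mu,\quad R=\sqrt{\mu^2+p},
\]
with $0^0=1$. Let $Q^*$ be given by (\ref{Q}) with $\mathcal J^*$ in place of $\mathcal J_\nu$.

\begin{corollary}\label{closed}
Let $\nu\ge1/2$. For all $s>0$,
\begin{equation}\label{twosided}
0\le\mathcal J_\nu(s)-\mathcal J^*(s)\le\frac{\pi^{3/2}}4\min\Big(\nu\sqrt s,\frac1{2\nu\sqrt s}\Big).
\end{equation}
The error in the L\'evy density is a mixture of exponential densities,
\begin{equation}\label{gap}
Q_{GIG}(x)-Q^*(x)=\int_0^\infty\frac{2z\Delta(z)}{\pi(b+z^2)}\;\beta_ze^{-\beta_zx}\,dz,\qquad\beta_z=\frac{b+z^2}{2\delta^2}.
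\end{equation}
Its total mass is $\Lambda(b)$, where
\begin{equation}\label{mass}
\Lambda(p):=\frac2\pi\int_0^\infty\frac{z\Delta(z)}{z^2+p}\,dz=\log\frac{\Phi(p)}{\Omega(p)}\le\log\frac{\Gamma(\mu+\frac12)}{\sqrt\pi\,(\mu/e)^\mu}<\frac12\log2,\qquad p\ge0 .
\end{equation}
\end{corollary}
\begin{proof}
We have $\mathcal J^*(s)=\int_0^\infty e^{-sz^2}dG_\mu(z)$, since both sides vanish at infinity and have derivative $-\frac{\sqrt\pi}4s^{-3/2}e^{-\mu^2s}$. Integration by parts gives
\[
\mathcal J_\nu(s)-\mathcal J^*(s)=2s\int_0^\infty z\Delta(z)e^{-sz^2}dz .
\]
This is (\ref{gap}), and with (\ref{Delta}) it gives (\ref{twosided}).

The substitution $v^2=z^2-\mu^2$ yields
\begin{equation}\label{Om}
\frac1\pi\int_0^\infty\frac{dG_\mu(z)}{z^2+p}=\frac1\pi\int_0^\infty\frac{v^2\,dv}{(v^2+\mu^2)(v^2+R^2)}=\frac1{2(\mu+R)}=-\frac{\Omega'(p)}{\Omega(p)} .
\end{equation}
Subtract this from Property \ref{known}(e) and integrate by parts. We find that $\log(\Phi/\Omega)$ and $\Lambda$ have the same derivative. Both tend to $0$ as $p\to\infty$, so they are equal.

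The first inequality in (\ref{mass}) is $\Lambda(p)\le\Lambda(0)$, since $\Phi(0)=2^\mu\Gamma(\nu)/\sqrt\pi$ and $\Omega(0)=(2\mu/e)^\mu$. The derivative of $\Lambda(0)$ in $\mu$ is $\psi(\mu+\frac12)-\log\mu$, where $\psi$ is the digamma function. This is positive, because $\psi$ is strictly concave and $\int_\mu^{\mu+1}\psi=\log\mu$. By Stirling's formula $\Lambda(0)\to\frac12\log2$ as $\mu\to\infty$.
\end{proof}

\begin{remark}
The proof shows that $\frac12\log2$ is the best constant in (\ref{mass}). The shift by $1/2$ is also forced. If $\mathcal J^*$ is formed with a parameter $a$ in place of $\mu$, then $\mathcal J_\nu-\mathcal J^*\to\frac\pi2(a-\mu)$ as $s\to0$. So the lower bound fails for $a<\mu$, and its error has infinite mass for $a>\mu$.
\end{remark}

\begin{remark}
The Laplace transform of the inequality $\mathcal J_\nu\ge\mathcal J^*$ is Segura's bound $K_{\nu-1}(w)/K_\nu(w)\ge w/(\mu+\sqrt{\mu^2+w^2})$ \cite{Segura}. Simulation requires the stronger pointwise statement proved here.
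\end{remark}

\section{Exact simulation from the generalised inverse Gaussian L\'evy process}

\subsection{Simulation of GIG increments with $|\lambda|\ge0.5$}

By (\ref{gap}), $X$ is the sum of a subordinator $X^*$ with L\'evy density $Q^*$ and an independent compound Poisson process. It remains to sample $X^*(t)$. Adding an independent compound Poisson variable of rate $\Lambda$ can lower a density by a factor of at most $e^{\Lambda}$, an observation used for tempered processes in \cite{Grabchak}. We apply it through Corollary \ref{closed} at a different order, so that the proposal is an ordinary GIG variable.

For $\xi>0$ and $\tau\ge0$ let
\[
\He_\tau(\xi)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty(\xi+ir)^\tau e^{-r^2/2}dr=e^{\xi^2/4}D_\tau(\xi),
\]
where $D_\tau$ is the parabolic cylinder function \cite[\S12.5]{DLMF}. For $\rho>0$ put
\[
a_\tau(\rho)=e^{-\tau^2\rho^2/2}\rho^{\tau+1}\big[\He_{\tau+1}(\xi)-\tau\rho\,\He_\tau(\xi)\big],\qquad\xi=\rho^{-1}+\tau\rho .
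\]
The procedure is Algorithm \ref{alg1}. By (\ref{Delta}), $\Delta(z)$ is the principal argument of $iH_\nu(z)e^{-iG_\mu(z)}$, so it costs one Hankel evaluation.

\begin{algorithm}[ht]
\caption{Generation of $X(t)$ when $|\lambda|\ge0.5$}\label{alg1}
\begin{enumerate}
\item Set $\tau=t\mu$. Draw $x\sim\mathrm{GIG}(-\tau-\frac12,\,t\delta,\,\gamma)$ and accept it with probability $a_\tau(\sqrt x/(t\delta))$. Repeat until a value is accepted.
\item Draw $n\sim\mathrm{Poisson}(t)$, and repeat the following $n$ times independently.
\begin{enumerate}
\item Set $z=\nu U/U'$, with $U,U'$ independent and uniform on $(0,1)$.
\item With probability
\[
\frac{z^2}{b+z^2}\cdot\frac{4\Delta(z)}{\pi\min(z/\nu,\nu/z)},
\]
add to $x$ an exponential variable of rate $(b+z^2)/(2\delta^2)$.
\end{enumerate}
\item Return $x$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{large}
Let $\nu\ge1/2$, $\delta>0$, $\gamma\ge0$ and $t>0$. Algorithm \ref{alg1} returns a variable with the law of $X(t)$. The acceptance rate in step 1 exceeds $1/\sqrt2$, and the expected number of Hankel evaluations is $t$.
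\end{theorem}
\begin{proof}
The variable $\nu U/U'$ has density $\min(z/\nu,\nu/z)/(2z)$, and the probability in step 2(b) lies in $[0,1]$ by (\ref{Delta}). The retained points form a Poisson process of intensity $2tz\Delta(z)/(\pi(b+z^2))$. By (\ref{gap}), step 2 adds a compound Poisson variable with L\'evy density $t(Q_{GIG}-Q^*)$.

We now show that step 1 produces $X^*(t)$. By (\ref{Om}), formula (\ref{LT}) holds for $X^*$ with $\Omega$ in place of $\Phi$. As a function of $u$, therefore, $Ee^{-uX^*(t)}$ is proportional to
\[
e^{-R_t}(t\mu+R_t)^{t\mu},\qquad R_t=\sqrt{(t\mu)^2+(t\delta)^2(\gamma^2+2u)} .
\]
So the law of $X^*(t)$ is unchanged when $(\mu,\delta,t)$ is replaced by $(t\mu,t\delta,1)$. The same is true of step 1, and we may assume $t=1$.

In the variable $s=x/(2\delta^2)$ the proposal has density $e^{-bs}\phi(s)/\Phi(b)$, where
\[
\phi(s)=\sqrt{2/\pi}\,(2s)^{-\mu-3/2}e^{-1/(4s)}
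\]
has Laplace transform $\Phi$. The function $\Omega$ is the Laplace transform of a positive measure and is integrable on vertical lines. That measure has a continuous density $\omega\ge0$, and the target density is $e^{-bs}\omega(s)/\Omega(b)$.

In the inversion integral for $\omega$ substitute $v=\mu+R$, so that $p=v^2-2\mu v$. The contour becomes a hyperbola. It may be moved to a vertical line in $\mathrm{Re}\,v>0$, as the integrand decays exponentially between the two. Thus
\[
\omega(s)=\frac{e^\mu}{\pi i}\int e^{sv^2-(1+2\mu s)v}\,v^\mu(v-\mu)\,dv .
\]
Put $\rho=\sqrt{2s}$, $\xi=\rho^{-1}+\mu\rho$ and $v=(\xi+ir)/\rho$. Then
\[
\omega(s)=\sqrt{2/\pi}\,e^{\mu-\xi^2/2}\rho^{-\mu-2}\big[\He_{\mu+1}(\xi)-\mu\rho\,\He_\mu(\xi)\big]=a_\mu(\rho)\,\phi(s).
\]

Since $\Delta\ge0$, the function $\Lambda$ is the Laplace transform of a non-negative measure. So is $\Phi-\Omega=\Omega\,(e^\Lambda-1)$. Hence $0\le\omega\le\phi$, that is, $0\le a_\mu\le1$. Step 1 is therefore a valid rejection sampler for the target. Its acceptance rate is $\Omega(b)/\Phi(b)=e^{-\Lambda(b)}$, which exceeds $1/\sqrt2$ by (\ref{mass}).
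\end{proof}

\begin{remark}
For integer $\tau$ the acceptance function is elementary. For example, $a_0=1$, $a_1(\rho)=e^{-\rho^2/2}$ and $a_2(\rho)=(1+\rho^2)e^{-2\rho^2}$. When $\gamma=0$, direct integration gives the acceptance rates $1$, $2/e$ and $16/(3e^2)$, in agreement with (\ref{mass}).
\end{remark}

\begin{remark}
If individual jumps are wanted, those of $X^*$ can be generated by Algorithm 3 of \cite{GK}, with the acceptance probability $1/m(z)$ replaced by $\sqrt{(1-\mu^2/z^2)_+}$. Step 2 above supplies the remaining jumps. A path on $[0,t]$ then needs $t$ Hankel evaluations on average, however many terms of the series are kept.
\end{remark}

\subsection{Simulation of GIG increments with $0\le|\lambda|<0.5$}

Put $\kappa=\frac12-\nu$ and $\Psi(p)=e^{\sqrt p}\,\Phi(p)$. By Property \ref{known}(a,c), the function $\chi(z)=\Theta_\nu(z)-z$ increases from $0$ to $\pi\kappa/2\le\pi/4$. In particular it is the principal argument of $iH_\nu(z)e^{-iz}$. We remove an inverse Gaussian variable from $X(t)$. Over a short time the remainder is a mixture of exponential laws. This is an instance of a known property of generalised gamma convolutions of small Thorin mass \cite{JRY}, which is used for sampling in \cite{JZ}. The task here is to find an envelope for the mixing density that is efficient for all parameters.

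Fix $0<h\le1$ and write $w=\sqrt b=\delta\gamma$. Define
\[
g(z)=\frac2\pi P(z)^h\sin\big(h\chi(z)\big),\qquad
\bar g(z)=\begin{cases}\frac52\,h\,z^{2\nu}L(z)^{h-1},&z<1,\\ h\kappa\,z^{-h\kappa},&z\ge1,\end{cases}
\qquad q(z)=\frac{\bar g(\max(z,w))}{\max(z,w)} .
\]
The function $q$ has at most three pieces. Their primitives are multiples of $z$, $L(z)^h$ and $z^{-h\kappa}$, so the density proportional to $q$ is sampled by closed-form inversion.

\begin{algorithm}[ht]
\caption{Generation of $X(t)$ when $0\le|\lambda|<0.5$}\label{alg2}
\begin{enumerate}
\item Set $n=\lceil t\rceil$ and $h=t/n$. Draw $x\sim\mathrm{GIG}(-\frac12,\,t\delta,\,\gamma)$.
\item Repeat the following $n$ times independently.
\begin{enumerate}
\item Draw $z$ from the density proportional to $q$, and accept it with probability $zg(z)/\big((b+z^2)q(z)\big)$. Repeat until a value is accepted.
\item Add to $x$ an exponential variable of rate $(b+z^2)/(2\delta^2)$.
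\end{enumerate}
\item Return $x$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{small}
Let $0\le\nu<1/2$, $\delta>0$, $\gamma\ge0$ and $t>0$, with $\gamma>0$ if $\nu=0$. Algorithm \ref{alg2} returns a variable with the law of $X(t)$. The acceptance rate in step 2(a) exceeds $1/10$, so the expected number of Hankel evaluations is below $10\lceil t\rceil$.
\end{theorem}
\begin{proof}
\emph{The mixture.} The function $K_\nu$ has no zeros in the closed right half-plane \cite[\S15.7]{Watson}. So $\Psi^h$ is analytic off $(-\infty,0]$. It tends uniformly to $0$ at infinity and grows at most logarithmically at $0$. The identity $K_\nu(iz)=-\frac{\pi i}2e^{-i\pi\nu/2}\overline{H_\nu(z)}$ gives $\Psi(-z^2+i0)=P(z)e^{-i\chi(z)}$. Here $-\chi$ is the continuous branch of the argument, since both tend to $0$ at the origin. Cauchy's formula on a keyhole contour now gives
\begin{equation}\label{stielt}
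\Psi(p)^h=\int_0^\infty\frac{z\,g(z)}{z^2+p}\,dz,\qquad p>0 .
\end{equation}
As $g\ge0$, this extends to $p=0$ when $\nu>0$, and it shows that $\Psi$ is decreasing.

Suppose $z$ has density $zg(z)/((b+z^2)\Psi(b)^h)$. By (\ref{stielt}), an exponential variable of rate $b+z^2$ then has Laplace transform $(\Psi(b+p)/\Psi(b))^h$. The variable in step 1, divided by $2\delta^2$, has Laplace transform $e^{-t(\sqrt{b+p}-\sqrt b)}$. Multiplying this by $n$ copies of the former gives (\ref{LT}). It remains to check step 2(a).

\emph{The envelope.} Since $m\le1$ and $\chi\le\pi\kappa/2$, we have
\begin{equation}\label{all}
g(z)\le h\kappa z^{-h\kappa}\qquad\text{for all }z>0 .
\end{equation}
For $z<1$ we have $\chi\le\Theta_\nu\le\pi-\chi$, and so $\chi\le\frac\pi{2\sqrt2}\sin\chi\le\frac\pi{2\sqrt2}\sin\Theta_\nu$. Moreover
\[
|H_\nu|\sin\Theta_\nu=J_\nu(z)\le(z/2)^\nu/\Gamma(1+\nu)\le z^\nu .
\]
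Together with Lemma \ref{lem} and $h\le1$, these give $g\le\frac{\sqrt\pi}2\,hz^{2\nu}P^{h-1}\le\bar g$ on $(0,1)$. Hence $zg/(b+z^2)\le q$ for $z\ge w$.

For $z<w$ we have $zg(z)/(b+z^2)\le zg(z)/w^2\le\bar g(w)/w$. The last step uses the monotonicity of $\bar g$ on $(0,1)$ if $w<1$, and (\ref{all}) if $w\ge1$. So step 2(a) is valid, and by (\ref{stielt}) its expected number of trials is $\Psi(b)^{-h}\int q$.

\emph{The acceptance rate.} For $v>0$,
\[
\sqrt{2v/\pi}\,e^vK_\nu(v)\ge\sqrt{2v/\pi}\,e^vK_0(v)=\int_0^\infty\frac{e^{-r}\,dr}{\sqrt{\pi r\,(1+r/(2v))}}\ge1-\frac1{8v}.
\]
If $w\ge1$ this gives $\Psi(b)\ge\frac78w^{-\kappa}$, while $\int q=(1+h\kappa)w^{-h\kappa}$. The expected number of trials is then at most $12/7$.

Now let $w<1$. Then $\Psi(b)\ge\Psi(1)\ge7/8$, and
\[
\int q\le\tfrac52+\tfrac52\big(L(w)^h-1\big)+1=\tfrac52L(w)^h+1 .
\]
In the integral $e^wK_\nu(w)=\int_0^\infty e^{-w(\cosh r-1)}\cosh(\nu r)\,dr$ keep only $r\le\log(1/w)$, where $w(\cosh r-1)\le1/2$. This gives $\Psi(b)\ge\sqrt{2/(\pi e)}\,(L(w)-1)$, which holds at $w=0$ by continuity. Thus
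\[
L(w)\le\big(\tfrac87+\sqrt{\pi e/2}\,\big)\Psi(b)\le\tfrac{13}4\Psi(b).
\]
The expected number of trials is at most $\frac52\cdot\frac{13}4+\frac87<10$.
\end{proof}

\subsection{Simulation at several times}

We count one unit of cost for a uniform variate, an operation on real numbers, or a pointwise evaluation of an elementary, Hankel or parabolic cylinder function.

\begin{corollary}\label{paths}
For all admissible $(\lambda,\delta,\gamma)$ and all $0<t_1<\dots<t_n=T$, the vector $(W(t_1),\dots,W(t_n))$ can be sampled exactly at expected cost at most $C(n+T)$, where $C$ is absolute. The same holds for the univariate generalised hyperbolic process with clock $W$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{large} or Theorem \ref{small} to each increment, and add the gamma variable if $\lambda>0$. If $\delta=0$ only the gamma variable is needed. Gamma and GIG variables can be generated at an expected cost bounded uniformly in their parameters \cite{Devroye86,Devroye14}, and a Poisson variable of mean $t$ costs $O(1+t)$. Given an increment of $W$, the corresponding generalised hyperbolic increment is Gaussian.
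\end{proof}

\section{Discussion}

The one-corner bounds of Godsill and K{\i}ndap are the first members of a family of tangent and chord bounds. For every $\nu>0$ this family encloses the Hankel modulus and the Jaeger integral to any relative accuracy. The closed-form bound for $\nu\ge1/2$ has a different strength. It is poor in relative terms for large jumps, but it accounts for all except finitely many jumps in a bounded time interval, which allows the truncation to be removed.

Several limits should be noted. Theorem \ref{count} excludes $\nu=0$, although the sampler covers that case, and its lower bound is claimed only for $|\nu-1/2|\ge1/4$. The samplers return the process at finitely many times, and a list of its jumps must still be truncated. Their cost is uniform in $(\lambda,\delta,\gamma)$ but linear in the time horizon. Finally, exactness and cost refer to real arithmetic with pointwise evaluation of special functions, and no floating-point experiments are reported here.

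\end{document}
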